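# Unavoidable Bases at a Degenerate Vertex in Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiobjective simplex method pivots on every $\lambda$-degenerate column of every basis it generates. At a degenerate vertex, the number of these bases depends on how ties in the ratio test are broken. For $n=11,21,31,\ldots$, we construct a problem with three objectives, $n$ variables, fewer than $n$ constraints, and a single efficient point, on which at least $2^{(n-1)/5}$ bases are generated however the ties are broken. For a fixed number $k\ge3$ of generic objectives and a single efficient vertex of fixed degeneracy degree $\sigma\ge1$, the best rule generates $\Theta(n^\mu)$ bases in the worst case, where $\mu=\min\{\sigma,\lfloor(\sigma+k-1)/2\rfloor\}$. This is also the worst-case order of the number of all dual-efficient bases.

**Key Words.** Multiobjective linear programming, degeneracy, pivoting rules, lower bounds, monotone paths.

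## 1. Introduction

Simplex methods for multiobjective linear programming (Refs. 1 and 2) move among dual-efficient bases, that is, bases which are optimal for some positive weighting of the objectives. They pivot on the $\lambda$-degenerate columns, whose reduced cost vanishes for one of these weightings. At a degenerate vertex the ratio test may be tied, and following every tied row can be very expensive.

Armand and Malivert (Ref. 3) proved that one pivot per column, chosen by the lexicographical rule, is enough to find all efficient vertices. They observed, in agreement with conjectures of Gal and Kruse (Refs. 4 and 5), that this usually generates only a small part of the dual-efficient bases, whose size depends on the basis defining the rule. Later methods also keep a single pivot per column (Refs. 6 and 7). We ask how much can be saved by the best possible choice of these pivots.

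Known lower bounds do not settle this question. The examples of Murty (Ref. 8) and of Amenta and Ziegler (Ref. 9) have exponentially many parametric optima. Avis, Bremner, and Seidel (Ref. 10) showed that perturbation can produce superpolynomially more bases than there are vertices and facets, but in vertex enumeration, where all columns must be used. The closest results are those of Black (Ref. 11), where a starting vertex forces all shadow paths to be long, and of Black and Xue (Ref. 12), who construct polytopes with $F$ facets on which all coherent monotone paths have length $2^{\Omega(\sqrt F)}$. By duality, coherent paths correspond to two objectives and to rules obtained by perturbing the right-hand side. Arbitrary rules correspond to arbitrary monotone paths, and by a theorem of Kalai (Ref. 13) one of these has quasipolynomial length. Thus one might hope that a good enough rule avoids exponential behavior.

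We show that, with three objectives, no such rule exists. Our problems have one efficient point, and exponentially many bases must be generated even if all pivots are chosen with full knowledge of the problem. We also determine the exact worst-case order when the objectives are generic and both their number $k\ge3$ and the degeneracy degree are fixed. These bounds concern methods which pivot on every $\lambda$-degenerate column. They do not say that the efficient set of our problems is hard to find by other means.

Section 2 describes the sets of bases that a rule can generate and gives an upper bound. The problems are constructed in Section 3, and the lower bounds are proved in Section 4. In Section 5, we deduce that Kalai's bound has no analogue for projections of polytopes onto a triangle.

## 2. Closed Families of Bases

With the notation of Ref. 3, we consider

$$\text{(LVMP)}\quad \max\{\bar CX:\ \bar AX=b,\ X\geqq0\},$$

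where $\bar C=(C,0)$, $\bar A=(A,I)$, the matrices $C$ and $A$ have sizes $k\times n$ and $m\times n$, and $b\geqq0$. Throughout the paper, the polyhedron

$$P=\{Y\in\mathbb R^n:\ AY\leqq b,\ Y\geqq0\}$$

is bounded. A weight is a vector $\lambda>0$ of $\mathbb R^k$, and LP($\lambda$) is the problem of maximizing ${}^T\lambda CY$ over $P$. The efficient points are the solutions of these scalar problems.

All bases are feasible bases. For a basis $B$ with complement $N$, we set

$$A'=[\bar A^B]^{-1}\bar A^N,\qquad C'=\bar C^BA'-\bar C^N,\qquad \Delta={}^T\lambda C'.$$

The components of $\Delta$ are the reduced costs. The basis is $\lambda$-dual efficient if $\Delta\geqq0$, and dual-efficient if this holds for some weight. A column $j\in N$ is $\lambda$-degenerate if some weight gives $\Delta\geqq0$ and $\Delta_j=0$. A positive pivot is a pivot on a positive entry of $A'$ whose row attains the minimum in the ratio test. The degeneracy degree of a vertex is the number of its basic variables which are zero.

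We call $C$ *generic* if $n\ge k$ and, for every basis, any $k$ columns of $C'$ are linearly independent. Each map $C\mapsto C'$ is a linear isomorphism, so generic matrices are dense.

**Definition 2.1.** A nonempty set $\mathscr B$ of dual-efficient bases is a *closed family* if, for every $B\in\mathscr B$ and every $\lambda$-degenerate column of $B$, at least one positive pivot on that column leads to a member of $\mathscr B$.

The nodes of the graph $\mathscr L_{B_0}$ of Ref. 3, which are the bases stored by the subroutine VERTICES, form a closed family. The stored bases still form a closed family if the lexicographical rule is replaced by any other way of breaking ties. The choice may be random, may depend on the history, and may take unlimited time to compute. Hence, a lower bound for closed families holds for every rule and every starting basis.

Every closed family is sufficient to describe the efficient vertices. The proof uses a perturbation of the objective, a device used against cycling by Magnanti and Orlin (Ref. 14).

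**Proposition 2.1.** Let $\mathscr B$ be a closed family, $\lambda$ a weight, and $V$ a vertex solving LP($\lambda$). Then, $\mathscr B$ contains a $\lambda$-dual efficient basis specifying $V$.

**Proof.** For a basis $B$, let $K(B)$ be the set of scalar objectives $c\in\mathbb R^n$ whose reduced costs at $B$ are nonnegative. This is an $n$-dimensional simplicial cone, with one facet $K_j(B)$ for each $j\in N$. By the pivoting formulas, a positive pivot on column $j$ gives a cone which also has $K_j(B)$ as a facet and lies on the other side of it.

Take $B\in\mathscr B$ and a weight $\lambda^0$ for which it is dual-efficient. Let $L$ be the segment from ${}^TC\lambda^0$ to ${}^TC\lambda$. There are finitely many cones, so there is $\eta>0$ such that every facet within distance $\eta$ of $L$ meets $L$, and every cone within distance $\eta$ of ${}^TC\lambda$ contains that point.

Choose $c^0$ and $c^1$ within distance $\eta$ of the two respective ends of $L$, so that $c^0\in\operatorname{int}K(B)$ and $V$ is the only maximizer of $c^1$. Both choices range over nonempty open sets. We may therefore assume that $[c^0,c^1]$ lies in the hyperplane of no facet and avoids all faces of dimension at most $n-2$ of the cones.

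Move from $c^0$ to $c^1$. When the segment leaves the cone of the current basis, it crosses the relative interior of a facet. This facet meets $L$, so the corresponding column is $\lambda$-degenerate. Hence, $\mathscr B$ contains a basis whose cone includes the next piece of the segment. By convexity, no cone is used twice, and we reach $B'\in\mathscr B$ with $c^1\in K(B')$. This basis specifies $V$, and ${}^TC\lambda\in K(B')$ by the choice of $\eta$. □

From now on, we write

$$\mu=\min\{\sigma,\lfloor(\sigma+k-1)/2\rfloor\}.\tag{1}$$

We use the following consequence of McMullen's upper bound theorem (see Ref. 15): for fixed $p$, a pointed polyhedron of dimension at most $p$ with at most $F$ facets has $O(F^{\lfloor p/2\rfloor})$ faces.

**Proposition 2.2.** Fix $k$ and $\sigma$. If $C$ is generic, a vertex of degeneracy degree $\sigma$ is specified by $O(n^\mu)$ dual-efficient bases.

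**Proof.** Let $X$ be the corresponding solution. It has $n+\sigma$ zero components, and a basis specifying it is determined by $\sigma$ of them. This gives the bound $O(n^\sigma)$.

Let $Q_X$ be the set of $(U,\lambda)\in\mathbb R^m\times\mathbb R^k$ such that $\lambda\geqq0$, $\sum_p\lambda_p=1$, and

$${}^TU\bar A^j-{}^T\lambda\bar C^j\ge0\quad\text{for all }j,\quad\text{with equality if }X_j>0.$$

The $m-\sigma$ columns with $X_j>0$ are independent. So $Q_X$ is a pointed polyhedron of dimension at most $\sigma+k-1$, with at most $n+\sigma+k$ facets. A dual-efficient basis $B$ specifying $X$ defines a face of $Q_X$, by requiring equality for all $j\in B$. On this face, the other left-hand sides are the reduced costs of $B$.

Take a weight for which $B$ is dual-efficient. By genericity, fewer than $k$ reduced costs vanish, and their columns in $C'$ are independent. A small change of the weight thus makes all reduced costs positive. It follows that the face determines $B$, and the upper bound theorem gives $O(n^{\lfloor(\sigma+k-1)/2\rfloor})$ bases. □

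## 3. Construction of the Problems

We design the polytope of optimal dual solutions as a function of the weight. For some weights it is a simplex, so a closed family must use one of its vertices. As the weight moves, the facets through this vertex are replaced, one at a time, by almost parallel facets. Each replacement is a pivot without a tie, and the final set of facets depends on the weight in exponentially many ways. Several copies of this device take care of all vertices of the simplex. The use of several copies to defeat all initial choices also appears in Ref. 12.

We begin with a recursion which composes zigzag functions, as the examples of Refs. 8 and 9 do. Its sign condition (i) is the one associated with polyhedra having a least element (Ref. 16).

**Proposition 3.1.** Let $r\ge2$, $\ell\ge0$, $e\ge1$ be integers, and set $d=2\ell+e$ and $\nu=\ell+e$. There are disjoint sets $\Gamma_1,\ldots,\Gamma_d$, with $\nu(r+1)$ elements in all, and affine functions $f_a(y,\tau)$ on $\mathbb R^d\times\mathbb R^e$, indexed by these elements, with the following properties.

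(i) For $a\in\Gamma_j$, the coefficient of $y_l$ in $f_a$ is nonnegative if $l<j$ and zero if $l\ge j$.

(ii) Define recursively $y_j^*(\tau)=\max_{a\in\Gamma_j}f_a(y^*(\tau),\tau)$. Call $\tau$ *regular* if each maximum is attained at a single element $\pi_j(\tau)$. Then, $\pi=(\pi_1,\ldots,\pi_d)$ takes at least $r^\nu$ values on the regular points of $(0,1)^e$.

(iii) If $e\ge2$, the functions of $\Gamma_d$ are $\gamma(2cr\tau_e-c^2)$, $c=0,\ldots,r$, for some $\gamma>0$, and no other function depends on $\tau_e$.

(iv) All coefficients, including constant terms, are rational and can be taken as small as we wish.

**Proof.** For $c=0,\ldots,r$, let

$$\varphi_c(\theta)=2c\theta-c^2=\theta^2-(\theta-c)^2.$$

In any set of indices, $\varphi_c(\theta)$ is largest for the index nearest to $\theta$. Put $\theta_0=r\tau_1$, $z_0=0$ and, for $1\le q\le\ell$,

$$\theta_q=r(1+y_{2q-1}-y_{2q})/2,\qquad z_q=r^2(y_{2q-1}+y_{2q}).$$

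For $1\le q\le\ell$, place the function $z_{q-1}+\varphi_c(\theta_{q-1})$ in $\Gamma_{2q-1}$ if $c$ is even, and in $\Gamma_{2q}$ if $c$ is odd. Let $\Gamma_{2\ell+1}$ consist of the functions $z_\ell+\varphi_c(\theta_\ell)$. For $2\le l\le e$, let $\Gamma_{2\ell+l}$ consist of the functions $\varphi_c(r\tau_l)$. Every coefficient of a variable $y_l$ is zero or equals $r^2\pm cr\ge0$. Thus, (i) and (iii) hold.

Take $y=y^*(\tau)$. If $\theta_{q-1}\in(c,c+1)$ with $0\le c<r$, the maximizers in $\Gamma_{2q-1}$ and $\Gamma_{2q}$ are unique and are $c$ and $c+1$, in some order. Hence,

$$y_{2q-1}-y_{2q}=\pm(2\theta_{q-1}-2c-1),$$

and $\theta_q$ runs through $(0,r)$ as $\theta_{q-1}$ runs through $(c,c+1)$. By induction, there are $r^\ell$ subintervals of $(0,1)$ for $\tau_1$, with different values of $(\pi_1,\ldots,\pi_{2\ell})$, on each of which $\theta_\ell$ runs through $(0,r)$. The last $e$ maximizers are the integers nearest to $\theta_\ell,r\tau_2,\ldots,r\tau_e$, and they can be prescribed independently. This gives $r^\ell(r+1)^e$ values of $\pi$ and proves (ii).

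Finally, for $a\in\Gamma_j$ and a small rational $\varepsilon>0$, replace $f_a$ by

$$\varepsilon^jf_a(\varepsilon^{-1}y_1,\ldots,\varepsilon^{-d}y_d,\tau).$$

This multiplies $y_j^*$ by $\varepsilon^j$ and leaves $\pi$ unchanged. By (i), each nonzero coefficient is multiplied by a positive power of $\varepsilon$, which gives (iv). □

Now let $k\ge3$, $e\le k-1$, $\sigma\ge d$, and $J=\{0,\ldots,\sigma\}$. Choose $d$-element subsets

$$J_i=\{\iota(i,1),\ldots,\iota(i,d)\}\subset J,\qquad i=0,\ldots,g-1,$$

whose common intersection is empty. The $i$th copy of the recursion will act on the coordinates in $J_i$.

We first give each copy its own region of parameters. For $t\in\mathbb R^{k-1}$, set

$$s^i=t_{k-1}+(d+2)(2it_1-3i^2),$$

$$\tau^i_1=t_1-3i,\qquad \tau^i_l=t_l\quad(2\le l\le k-2),\qquad \tau^i_{k-1}=s^i-d-1,$$

and write $\tau^i=(\tau^i_1,\ldots,\tau^i_e)$. The functions $\tau^i_1,\ldots,\tau^i_{k-2},s^i$ are affine coordinates on $\mathbb R^{k-1}$. They define the box

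$$R_i=\{t:\ 0\le\tau^i_l\le1\text{ for }l\le k-2,\quad 0\le s^i\le d+2\}.$$

For $i'\ne i$ and $t\in R_i$, we have

$$s^i-s^{i'}=(d+2)\,[\,3(i-i')^2+2(i-i')\tau^i_1\,]\ge d+2.$$

Therefore,

$$s^{i'}\le0\quad\text{on }R_i,\qquad i'\ne i.\tag{2}$$

Let $W\subset\mathbb R^{k-1}$ be a simplex with integer vertices $w^1,\ldots,w^k$, containing all the boxes in its interior. We normalize the weights to have sum one, and identify $\lambda$ with the point $t=\sum_p\lambda_pw^p$ of $\operatorname{int}W$. Let $M$ be an integer bounding all $|s^i|$ on $W$, so that $M\ge d+2$. Put

$$H=\Big\{x\in\mathbb R^J:\ \sum_{j\in J}x_j=(\sigma+1)(M+1)\Big\},\qquad \Sigma=\{x\in H:\ x\geqq0\}.$$

With $y^i_j=x_{\iota(i,j)}-s^i+j$, define affine functions on $H\times\mathbb R^{k-1}$ by

$$u_j=x_j\quad(j\in J),\qquad u_{(i,a)}=y^i_j-f_a(y^i,\tau^i)\quad(a\in\Gamma_j).\tag{3}$$

Take a cube centered at the origin which contains $[-1,1]^{d+e}$ and all values of $(y^i,\tau^i)$ on $\Sigma\times W$. By Proposition 3.1(iv), we may assume that all $|f_a|\le1/4$ on this cube. Then $|y^*_j(\tau^i)|\le1/4$ on $W$, by induction on $j$, and

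$$u_{(i,a)}\ge x_{\iota(i,j)}-s^i+j-1/4\quad\text{on }\Sigma\times W,\qquad a\in\Gamma_j.\tag{4}$$

Let $\mathscr I$ be the set of all indices in (3). We use $x_1,\ldots,x_\sigma$ as coordinates on $H$. Denote by $o$ the point where they all vanish, and by $\nabla u_a\in\mathbb R^\sigma$ the gradient of $u_a$ in these coordinates. Our problem has one variable $Y_a$ for each $a\in\mathscr I\setminus\{1,\ldots,\sigma\}$:

$$\begin{aligned}(\Pi)\quad&\max\ \Big[-\sum_au_a(o,w^p)\,Y_a\Big]_{p=1,\ldots,k},\\ &\text{s.t.}\quad\sum_aY_a\nabla u_a\leqq0,\qquad\sum_aY_a\le1,\qquad Y\geqq0.\end{aligned}$$

Its dimensions are

$$m=\sigma+1,\qquad n=1+g\nu(r+1).\tag{5}$$

The origin is a vertex of degeneracy degree $\sigma$. We give the indices $1,\ldots,\sigma$ to the first $\sigma$ slack variables, and the index $*$ to the last one. Since $\nabla u_j$ is the $j$th unit vector and $u_j(o,t)=0$ for $1\le j\le\sigma$, every column $a\in\mathscr I$ has $\nabla u_a$ in its first $\sigma$ rows and has weighted objective coefficient $-u_a(o,t)$.

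**Proposition 3.2.** The problem $(\Pi)$ has the following properties.

(i) The origin is the only maximizer of each objective, and hence the only efficient point.

(ii) Its bases are the sets $D\cup\{*\}$, where $D\subset\mathscr I$ and $(\nabla u_\beta)_{\beta\in D}$ is a basis of $\mathbb R^\sigma$.

(iii) Let $x^D(t)\in H$ be the solution of $u_\beta(x,t)=0$, $\beta\in D$. The reduced costs for the weight $t$ are $\Delta_a=u_a(x^D(t),t)$.

(iv) The entries of column $a$ in the rows of $D$ are given by $\nabla u_a=\sum_{\beta\in D}A'_{\beta a}\nabla u_\beta$. If exactly one of them is positive, it is the only positive pivot on that column.

**Proof.** Let $\bar x$ be the barycenter of $\Sigma$, whose coordinates all equal $M+1$. By (4), $u_a(\bar x,t)>0$ for all $a\in\mathscr I$ and $t\in W$. A feasible solution $X$ satisfies $\sum_{a\in\mathscr I}X_a\nabla u_a=0$. Its $p$th objective value is therefore $-\sum_{a\in\mathscr I}X_au_a(\bar x,w^p)$, which proves (i).

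At the origin, only the variable $*$ is positive, and its column is the last unit vector. This gives (ii) and the formula in (iv). The simplex multipliers are $(x^D_1(t),\ldots,x^D_\sigma(t),0)$, which gives (iii). Finally, the right-hand side is zero in the rows of $D$ and one in the row $*$, so the row $*$ cannot attain the minimum ratio when a row of $D$ has a positive entry. □

In what follows, we write $D$ for the basis $D\cup\{*\}$.

**Remark 3.1.** The degeneracy is not caused by redundant constraints, provided that the sets $J_i$ cover $J$, as they do below, and that $\varepsilon$ is small. Indeed, the vectors $\nabla u_j$, $j\in J$, positively span $\mathbb R^\sigma$, and each is close to some $\nabla u_{(i,a)}$. So every gradient is a nonnegative combination of the others. This gives, for each $a\in\mathscr I$, a point violating only the constraint $X_a\ge0$.

## 4. Lower Bounds for All Pivoting Rules

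Let $D$ be a basis at the origin, $a\notin D$, and $\beta\in D$. We say that the step from $D$ to $(D\setminus\{\beta\})\cup\{a\}$ is *forced at* $t\in\operatorname{int}W$ if:

(F1) $\Delta_a$ vanishes at $t$ and takes both signs near $t$, while all other reduced costs of $D$ are positive at $t$;

(F2) $\beta$ is the only row of $D$ with a positive entry in column $a$.

By Proposition 3.2(iv), a closed family containing $D$ contains every basis obtained from $D$ by a forced step.

**Proposition 4.1.** Every closed family of $(\Pi)$ has at least $r^\nu$ members. This statement and Proposition 3.2(i) remain true under all sufficiently small perturbations of $C$.

**Proof.** Let $\mathscr B$ be a closed family.

*Step 1. The first basis.* Consider the convex set

$$Z=\{t\in\operatorname{int}W:\ s^i\le0\text{ for all }i\}.$$

By (2), it contains the face $s^i=0$ of each box $R_i$. Fix $t^0\in Z$. By Proposition 2.1, $\mathscr B$ contains a basis $D_0$ which is dual-efficient for $t^0$. All functions (3) are nonnegative at $x^{D_0}(t^0)$, so this point lies in $\Sigma$. By (4), all $u_{(i,a)}$ are positive on $\Sigma\times Z$. Hence, $D_0=J\setminus\{\rho\}$ for some $\rho\in J$.

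Choose $i$ with $\rho\notin J_i$. We write $\iota_j$ for $\iota(i,j)$ and $a$ for $(i,a)$. Fix a regular $\tau\in(0,1)^e$, let $\pi=\pi(\tau)$, and define

$$D_j=\big(J\setminus\{\rho,\iota_1,\ldots,\iota_j\}\big)\cup\{\pi_1,\ldots,\pi_j\},\qquad 0\le j\le d.$$

We shall prove that $D_d\in\mathscr B$. Different values of $\pi$ give different sets $D_d$, so the bound then follows from Proposition 3.1(ii).

*Step 2. The signs in the tableau.* By Proposition 3.1(i),

$$\nabla u_{\pi_j}=\nabla u_{\iota_j}-\sum_{l<j}\alpha_{jl}\nabla u_{\iota_l},\qquad\alpha_{jl}\ge0.\tag{6}$$

By induction, $\nabla u_{\iota_l}$ is a nonnegative combination of $\nabla u_{\pi_1},\ldots,\nabla u_{\pi_l}$. In particular, the $\sigma$ gradients indexed by $D_j$ span $\mathbb R^\sigma$, so $D_j$ is a basis. Apply (6) to $\pi_{j+1}$. In the tableau of $D_j$, this column has the entry $1$ in row $\iota_{j+1}$ and nonpositive entries in all other rows of $D_j$. This is (F2) for the step from $D_j$ to $D_{j+1}$.

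*Step 3. The reduced costs, when $e\le k-2$.* Let $t(s)$, $0\le s\le d+2$, be the segment of $R_i$ on which $s^i=s$, $\tau^i=\tau$, and $\tau^i_l=1/2$ for $e<l\le k-2$. Write $y^*=y^*(\tau)$, and set

$$s_0=0,\qquad s_j=j-y_j^*\quad(1\le j\le d),\qquad s_{d+1}=d+1.$$

These numbers increase, since $|s_j-j|\le1/4$.

Let $0\le j\le d$ and $s_j\le s\le s_{j+1}$. Define $x\in H$ by $x_{\iota_l}=s-s_l$ for $l\le j$, all other coordinates except $x_\rho$ being zero. Each $x_{\iota_l}$ lies in $[0,M]$, so $x_\rho>0$ and $x\in\Sigma$. At $(x,t(s))$, we have $y^i_l=y^*_l$ for $l\le j$. Hence, for $a\in\Gamma_l$,

$$\begin{aligned}u_a&=y^*_l-f_a(y^*,\tau),&&l\le j,\\ u_a&=(s_{j+1}-s)+y^*_{l}-f_a(y^*,\tau),&&l=j+1,\\ u_a&\ge l-s-1/4\ge1/2,&&l\ge j+2,\end{aligned}$$

where the last line comes from (4). The functions of the other copies are at least $3/4$, by (2) and (4). Moreover, $y^*_l-f_a(y^*,\tau)$ is zero for $a=\pi_l$ and positive for all other $a\in\Gamma_l$.

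It follows that $x=x^{D_j}(t(s))$, and that all reduced costs of $D_j$ are positive for $s_j<s<s_{j+1}$. If $j<d$, only the reduced cost of $\pi_{j+1}$ vanishes at $s=s_{j+1}$, and it changes sign there. This is (F1). All steps from $D_0$ to $D_d$ are thus forced, and $D_d\in\mathscr B$.

*Step 4. The case $e=k-1$.* Now $e\ge2$. Use the segment of $R_i$ on which $s^i=s$ and $\tau^i_l=\tau_l$ for $l<e$. Along it, $\tau^i_e=s-d-1$ varies. By Proposition 3.1(iii), this affects only $\Gamma_d$, whose elements we denote by $a_0,\ldots,a_r$. Let $E_c$ be the set $D_d$ with $\pi_d$ replaced by $a_c$.

For $s\le d+1$, the only maximizer in $\Gamma_d$ is $a_0$, with constant value zero. Steps 2 and 3 therefore apply with $a_0$ in place of $\pi_d$, and they give $E_0\in\mathscr B$.

As $s$ goes from $d+1$ to $d+2$, the maximizer runs through $a_0,\ldots,a_r$, with exactly two maximizers at each change. While $a_c$ is a maximizer, the point $x^{E_c}(t(s))$ has coordinates

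$$x_{\iota_l}=s-l+y_l^*(\tau^i)\in(0,M),\qquad 1\le l\le d.$$

As in Step 3, all reduced costs of $E_c$ are positive while $a_c$ is the only maximizer. At the next change, only that of $a_{c+1}$ vanishes, and it changes sign. Since $\nabla u_{a_{c+1}}=\nabla u_{a_c}$, the step from $E_c$ to $E_{c+1}$ is forced. So all $E_c$ belong to $\mathscr B$, and one of them is $D_d$.

*Step 5. Perturbation of $C$.* The bases and condition (F2) do not depend on $C$. Proposition 3.2(i) consists of finitely many strict inequalities between objective values of vertices. Step 1 needs only that each basis $D\not\subset J$ has a negative reduced cost at $t^0$. These properties persist under small perturbations.

For each of the finitely many forced steps used, (F1) gives two weights at which $\Delta_a$ has opposite signs and all other reduced costs are positive. These strict inequalities also persist, and then (F1) holds at a weight between the two. □

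**Theorem 4.1.** For all integers $h\ge1$ and $r\ge2$, there is a problem (LVMP) with three objectives, a bounded constraint polyhedron, and

$$n=2h(r+1)+1,\qquad m=4h-2,$$

which has a single efficient point and whose closed families all have at least $r^h$ members. The matrix $C$ can be taken generic. For $r=4$, the bound is $2^{(n-1)/5}$.

**Proof.** Take $k=3$, $e=1$, and $\ell=h-1$, so that $d=2h-1$ and $\nu=h$. Let $\sigma=2d-1$, and let $J_0,J_1$ be a partition of $J$ into two sets of size $d$. Apply (5) and Proposition 4.1. □

**Example 4.1.** For $r=4$ and $h=10$, the problem has 101 variables and 38 constraints, and every rule generates more than $10^6$ bases. For $h=20$, it has 201 variables and 78 constraints, and every rule generates more than $10^{12}$ bases.

The problem of Theorem 4.1 has at most $\binom{n+\sigma}{\sigma}=r^{O(h)}$ bases at the origin. So every rule generates at least a fixed power of their total number. With more copies of the recursion, we obtain the exact exponent for fixed $k$ and $\sigma$.

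**Theorem 4.2.** Fix $k\ge3$ and $\sigma\ge1$, and define $\mu$ by (1). Consider the problems (LVMP) with $n$ variables, a bounded constraint polyhedron, and $k$ generic objectives, whose efficient set is a single vertex of degeneracy degree $\sigma$. There are constants $\kappa_1,\kappa_2>0$ such that, for all large $n$:

(i) every such problem has at most $\kappa_2n^\mu$ dual-efficient bases;

(ii) for one such problem, every closed family has at least $\kappa_1n^\mu$ members.

**Proof.** Part (i) is Proposition 2.2. For (ii), take $d=\sigma$, $g=\sigma+1$, and $J_i=J\setminus\{i\}$. Let $e$ be the largest integer which has the parity of $\sigma$ and does not exceed $\min\{\sigma,k-1\}$. Since $k\ge3$, we have $e\ge1$. With $\ell=(\sigma-e)/2$, we get $\nu=(\sigma+e)/2=\mu$.

Choose the largest $r$ such that $1+(\sigma+1)\mu(r+1)\le n$. To reach exactly $n$ variables, add copies of the function $x_0+1$ to the list (3). They are positive on $\Sigma$, so the preceding proofs are unaffected. Proposition 4.1 then gives a generic $C$ for which all closed families have at least $r^\mu$ members, and $r$ grows linearly with $n$. □

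**Corollary 4.1.** On the problem of Theorem 4.2(ii), every rule generates at least the fraction $\kappa_1/\kappa_2$ of all dual-efficient bases. In particular, this holds for the nodes of $\mathscr L_{B_0}$, for every $B_0$.

**Remark 4.1.** A bound $2^{\Omega(\sqrt n)}$ holds for three objectives even if the constraints through the efficient vertex are in general position. Take $e=1$, $r=4$, $d=\sigma=2h-1$, and $J_i=J\setminus\{i\}$. Then $n=10h^2+1$ and the bound is $4^h$. Subtract $\delta\sum_{l\in J_i}x_l$ from each $u_{(i,a)}$, with $\delta>0$ small.

In the coordinates $x_{\iota_1},\ldots,x_{\iota_d}$, the gradients of $D_j$ are the rows of a matrix $I-G$. Here $G$ is nonnegative, its rows after the $j$th are zero, and it is nilpotent when $\delta=0$. Thus $(I-G)^{-1}=I+G+G^2+\cdots\geqq I$. In the column of $\pi_{j+1}$, the pivot entry stays close to $1$, and the other entries in the rows of $D_j$ are now at most $-\delta$.

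So (F2) becomes a set of strict inequalities. The other facts used are also strict: the signs at the pairs of weights in Step 5, the positivity of the $u_{(i,a)}$ on $\Sigma\times\{t^0\}$, and the positivity of all $u_a$ on $\{\bar x\}\times W$. They hold for small $\delta$ and survive small perturbations of both $C$ and the first $\sigma$ rows of $A$.

## 5. Comparison with Monotone Paths

Kalai's theorem (Ref. 13; see Theorem 3.10 in Ref. 15) states the following. On a $p$-dimensional polytope with $F$ facets and a generic linear function, every vertex is joined to the maximizer by a monotone path with at most $2F^{\log_2p+1}$ edges. It implies that three objectives cannot be replaced by two in Remark 4.1.

**Remark 5.1.** Suppose that $k=2$, $C$ is generic, $P$ has interior points, and the efficient set is a single vertex of degeneracy degree $\sigma$. Suppose also that any $n$ of the constraints active there are linearly independent. Then, the set $Q_X$ in the proof of Proposition 2.2 is a polytope which projects onto the segment of weights.

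Its edges over the open segment are the faces defined by the dual-efficient bases, and the weight is constant on none of them. At a vertex over the open segment, exactly one reduced cost of each incident basis vanishes. Two edges leaving this vertex on opposite sides therefore differ by a positive pivot. Hence, a path along which the weight increases from one end of the segment to the other is a closed family. Kalai's theorem, applied to a slight perturbation of the function $\lambda_1$, gives a closed family with at most

$$2(n+\sigma+2)^{\log_2(\sigma+1)+1}$$

members.

A monotone path selects, continuously, one vertex in each fiber of a projection onto a segment. The next result shows that such selections cannot always be kept small when the segment is replaced by a triangle.

**Theorem 5.1.** For every $h\ge1$, there are a polytope $Q$ of dimension $4h-1$ with at most $14h+1$ facets and a projection of $Q$ onto a triangle $W$ with the following property. Every continuous map which selects a vertex of each fiber has, in its image, a nonempty relatively open subset of each of at least $4^h$ two-dimensional faces of $Q$.

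**Proof.** Take the unperturbed data of Theorem 4.1 with $r=4$, and let

$$Q=\{(x,t)\in H\times W:\ u_a(x,t)\ge0\text{ for all }a\in\mathscr I\}.$$

All $u_a$ are positive on $\{\bar x\}\times W$. So $Q$ projects onto $W$ and has dimension $\sigma+2=4h-1$. It has at most $n+\sigma+3=14h+1$ facets.

Let $t\mapsto(\xi(t),t)$ be a continuous selection of vertices. For each $t$, we have $\xi(t)=x^D(t)$ for some basis $D$. We make two observations.

First, suppose that all reduced costs of $D$ are positive on a connected set, and that $\xi=x^D$ at one of its points. Then $\xi=x^D$ on the whole set. Indeed, the set of agreement is closed. It is also open, because near a point of agreement only the functions indexed by $D$ can vanish at $\xi(t)$.

Second, suppose that the step from $D$ to $D'=(D\setminus\{\beta\})\cup\{a\}$ is forced at $t^*$, and that $\xi(t^*)=x^D(t^*)$. Take $t$ near $t^*$ with $\Delta_a<0$. Only the functions indexed by $D\cup\{a\}$ can vanish at $\xi(t)$, and $x^D(t)$ is not in the fiber. So $\xi(t)$ is given by a basis $(D\setminus\{\beta'\})\cup\{a\}$ with $\beta'\in D$. By Proposition 3.2,

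$$0=u_a(\xi(t),t)=\Delta_a+A'_{\beta'a}\,u_{\beta'}(\xi(t),t).$$

Hence, $A'_{\beta'a}>0$. By (F2), $\beta'=\beta$, and $\xi(t)=x^{D'}(t)$.

Over the convex set $Z$, the fiber is $\Sigma$, so $\xi$ is constant there and equals $x^{D_0}$ for some $D_0=J\setminus\{\rho\}$. Follow the segments of Step 3 in the proof of Proposition 4.1. The two observations show that, for each of at least $4^h$ bases $D_d$, we have $\xi=x^{D_d}$ on a nonempty open set where all reduced costs of $D_d$ are positive. The image of this open set is relatively open in the two-dimensional face defined by $D_d$. These faces are distinct, since their sets of active constraints are distinct. □

In the terminology of Billera and Sturmfels (Ref. 17), each tight subdivision of $W$ induced by this projection gives such a selection. Thus all of them have at least $4^h$ cells, whether they are coherent or not.

## 6. Conclusions

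For methods which pivot on every $\lambda$-degenerate column, no choice of leaving variables gives a subexponential bound on the number of bases, even with three objectives and one efficient point. For fixed $k\ge3$, fixed degeneracy degree, and generic objectives, the lexicographical rule of Armand and Malivert is optimal at a single efficient vertex, in the worst case and up to a constant factor. The same is true of generating every dual-efficient basis. The savings observed in Ref. 3 therefore cannot be turned into a better worst-case order by a better rule. An improvement must leave some $\lambda$-degenerate columns unexplored, or avoid the enumeration of bases altogether. We have not determined the best constant in the exponent of Theorem 4.1.
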